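\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Near-Minimum Delay in Collaborative Video Caching with Arbitrary Video Sizes and Bounded Delay Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study video caching at small-cell base stations that share one popularity vector and fetch missing videos either from each other or, more slowly, from a remote server. Mahboob, Kar and Chakareski approximate the delay \emph{saved} by caching within a factor $1-O(\epsilon)$, where $\epsilon$ is the largest video-to-cache size ratio. This gives no approximation ratio for the delay that \emph{remains}. We present a deterministic algorithm whose delay is at most $1+\delta$ times the minimum, for any $\delta\in(0,1/2]$, any number of caches and arbitrary sizes, without exceeding any capacity. Its running time is $2^{O((\rho/\delta)\log^2(\rho/\delta))}$ times a fixed polynomial, where $\rho$ is the largest ratio of remote to local delay. It is therefore an efficient polynomial-time approximation scheme when $\rho$ is bounded. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\rho/\delta)$. The same method approximates the saving within $1-\delta$, with an exponent that depends on $\delta$ alone. Both guarantees allow the delays to vary from video to video.
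\end{abstract}

\section{Introduction}

Small-cell base stations (SBSs) on a common local network can pool their storage. A requested video starts at once if the user's own SBS holds it, after a short delay if another SBS holds it, and after a long delay otherwise. Replicating a video removes short delays, while storing more distinct videos removes long ones. A good placement has to balance these effects while packing videos of unequal sizes into caches of unequal capacities.

Mahboob, Kar and Chakareski \cite{MKC} formulate this task as the Collaborative Caching Problem (CCP). They replace the minimization of delay by the maximization of the delay saved, which has the same optimal solutions. Their main result \cite[Theorem~2]{MKC} states that their Collaborative Caching Algorithm (CCA) obtains a fraction $1-O(\epsilon)$ of the optimal saving, where $\epsilon$ is the largest video size divided by the smallest capacity. The bound in their proof is $1-2(D/d+1)\epsilon$ for $\epsilon\le1/2$, where $d$ and $D$ are the local and remote delays.

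This guarantee has two limitations. Firstly, its accuracy is dictated by the instance, and it is void when videos are large. Secondly, it does not carry over to the delay. When caching works well, the remaining delay is small compared with the saving, and a small relative error in the saving can multiply the delay many times. Indeed, the delay ratio of CCA is unbounded even for two caches, fixed $D/d$ and arbitrarily small $\epsilon$ (Section~\ref{sec:limits}).

In this paper, we address both limitations. Let $\rho$ be the largest ratio of remote to local delay, and let $|I|$ be the input length. Our main result (Theorem~\ref{th:main}) computes a placement with \emph{delay at most $1+\delta$ times the minimum} in time $2^{O((\rho/\delta)\log^2(\rho/\delta))}|I|^{O(1)}$. It also obtains a fraction $1-\delta$ of the optimal saving in time $2^{O(\delta^{-1}\log^2(1/\delta))}|I|^{O(1)}$. Neither statement restricts the sizes or the number of caches. Both allow video-dependent delays, a setting left for future work in \cite{MKC}. We further show that, under the Exponential Time Hypothesis (ETH), the exponent for the delay is optimal up to its logarithmic factors (Theorem~\ref{th:lower}). The improvement is in the guarantee: our algorithm is much slower than CCA.

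\section{Related Work}

For unit-size objects, Leff, Wolf and Yu \cite{LWY} minimize access cost exactly in a model with three access times, and Korupolu, Plaxton and Rajaraman \cite{KPR} do so in general hierarchies. In general metrics, Baev, Rajaraman and Swamy \cite{BRS} give a $10$-approximation for unit sizes, and Etesami \cite{Ete} obtains $1+2e$. For unequal sizes, the algorithm of \cite{BRS} may exceed each capacity by the size of the largest object. Angel et al.\ \cite{ABPZ} attain the optimal cost with a smaller excess when the number of caches is constant. They also note that the general problem is inapproximable without such an excess. To our knowledge, no approximation scheme was known for the delay in CCP with exact capacities, even for fixed $D/d$.

CCP is also related to the multiple knapsack problem, which has an approximation scheme due to Chekuri and Khanna \cite{CK} and an efficient one due to Jansen \cite{Jan}. Fairstein, Kulik and Shachnai \cite{FKS} allow a matroid constraint on the set of packed items. These schemes pack each item at most once, and they measure their error against the packed profit. They do not approximate the profit left unpacked, which is the analogue of delay.

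We use several ideas from this literature. Guessing the valuable items by profit class comes from \cite{CK}. Treating a few bins separately and rounding a configuration relaxation for the others follows \cite{Jan,FKS}. We also use linear grouping \cite{FL} and its fractional form \cite{FKS}, the rounding of Shmoys and Tardos \cite{ST}, and projected gradient descent \cite{Zin}. Our exchange argument adapts the prefix structure of the fractional solution in \cite{MKC}. The main new step is to use a bounded number of caches to secure one copy of every video outside a set whose weight is controlled by the \emph{optimal delay}. This leaves a multiple knapsack problem with priced capacities, which we solve with a small additive error.

\section{Model and Formulation}

There are $N\ge2$ caches with capacities $C_i>0$ and a set $\K=\{1,\dots,K\}$ of videos. (For $N=1$ the problem is the ordinary knapsack problem.) Video $k$ has size $s_k>0$ and popularity $\pi_k>0$, the same at every SBS. Its playout delay is $0$ from the user's own cache, $d_k>0$ from another cache, and $D_k\ge d_k$ from the server. All data are rational. The model of \cite{MKC} is the case $d_k=d$, $D_k=D$. We write
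\[
\rho=\max_k \frac{D_k}{d_k},\qquad \epsilon=\frac{\max_k s_k}{\min_i C_i}.
\]
For any weights $w_k$ and set $S$, let $w(S)=\sum_{k\in S}w_k$. A \emph{placement} $X=(X_1,\dots,X_N)$ consists of sets $X_i\subseteq\K$ with $s(X_i)\le C_i$. Define
\[
u_k=\pi_kd_k,\qquad v_k=N\pi_k(D_k-d_k),\qquad p_k=u_k+v_k .
\]
The first copy of video $k$ saves $p_k$, and each further copy saves $u_k$. Note that
\begin{equation}\label{eq:pu}
p_k\le N\rho\,u_k .
\end{equation}
The total delay $L$ and the saving $F$ are
\begin{align}
L(X)&=\sum_i u(\K\setminus X_i)+v\Big(\K\setminus\bigcup_iX_i\Big),\label{eq:L}\\
F(X)&=\sum_i u(X_i)+v\Big(\bigcup_iX_i\Big).\label{eq:F}
\end{align}
The function $F$ is the objective of \cite{MKC}. The sum $F(X)+L(X)=Nu(\K)+v(\K)$ does not depend on $X$. We denote the maximum saving by $F^*$ and the minimum delay by $L^*$.

\section{Algorithm and Analysis}

We first record what standard rounding gives for small videos. We then introduce an auxiliary problem without replication, and use it to treat the general case. The proofs are in the Appendix.

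\subsection{Collaborative Caching for Small Videos}

Applying the rounding of \cite{ST} to slightly reduced capacities already removes the factor $2(D/d+1)$ from the bound of \cite{MKC}.

\begin{proposition}\label{pr:small}
If $\epsilon<1$, a placement with $F(X)\ge(1-\epsilon)F^*$ can be computed in polynomial time.
\end{proposition}

Theorem~\ref{th:lower} will show that no such statement holds for the delay unless $\mathrm P=\mathrm{NP}$.

\subsection{Reserving Cache Space}

An instance of the \emph{reservation problem} consists of $N$ bins and a set $R$ of items with sizes $s_k>0$ and values $p_k\ge0$. Each bin has an explicit list of \emph{options} $(f,c)$, where $f\ge0$ is a space and $c\ge0$ is its price. Every list contains an option of price zero. A solution chooses an option $(f_i,c_i)$ for each bin $i$, together with disjoint sets $B_i\subseteq R$ satisfying $s(B_i)\le f_i$. Its \emph{revenue} is $\sum_ip(B_i)$, and its \emph{net value} is the revenue minus $\sum_ic_i$. In our application, the price of space is the delay caused by evicting replicas.

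\begin{theorem}\label{th:res}
Let $W>0$ and $\gamma\in(0,1/2]$ be given, and let $Z_W$ be the largest net value of a solution with revenue at most $W$. A solution of net value at least $Z_W-\gamma W$ can be computed deterministically in time $2^{O(\gamma^{-1}\log^2(1/\gamma))}|I|^{O(1)}$.
\end{theorem}

\subsection{Collaborative Caching for Arbitrary Video Sizes}

The \emph{Reservation Caching Algorithm (RCA)} has a saving mode and a delay mode. We describe it with error $O(\delta)$, where $1/\delta\ge5$ is an integer.

RCA first rounds each $u_k$ up to an integer power of $1+\delta$, keeps $v_k$, and updates $p_k=u_k+v_k$. This preserves (\ref{eq:pu}). Let $\mathrm{OPT}$ denote $F^*$ in saving mode and $L^*$ in delay mode, for the rounded weights. If $\mathrm{OPT}=0$, then no video fits anywhere or the whole library fits everywhere, and the problem is trivial. Otherwise $\min_ku_k\le\mathrm{OPT}\le Nu(\K)+v(\K)$. RCA then tries polynomially many powers of two $G$, one of which satisfies
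\begin{equation}\label{eq:G}
\mathrm{OPT}\le G\le2\,\mathrm{OPT}.
\end{equation}
In delay mode it also tries every cache $j$. It sets $\theta=\delta^3G$ and chooses a set $A$ of \emph{anchor} caches and four further parameters as follows. In both modes $|A|\le\delta^{-2}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c|c|c}
Mode & Anchors $A$ & $\theta'$ & $\theta''$ & $W$ & $\gamma$\\ \hline
Saving & the $\min\{N,\delta^{-2}\}$ largest caches & $\delta^6G$ & $G$ & $G$ & $\delta$\\
Delay & all caches if $N\le1/\delta$, otherwise $\{j\}$ & $\theta/(N\rho)$ & $6G/N$ & $6\rho G$ & $\delta/\rho$
\end{tabular}
\end{center}

\noindent\textbf{Phase I (Anchoring):}
The videos with $u_k>\theta'$ are divided into \emph{heavy classes} of equal $u_k$, each ordered by nondecreasing size. The videos with $u_k\le\theta'$ and $p_k\le\theta$ form the \emph{light class}, ordered by nonincreasing $u_k/s_k$. Any other video is \emph{unclassified}. By (\ref{eq:pu}), there are no unclassified videos in delay mode.

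A \emph{skeleton} chooses, for each class, a possibly empty prefix and one anchor that must hold this prefix. The choice for the light class is unrestricted. The choices for heavy classes obey two rules.
\begin{itemize}
\item If $u_k\le\theta''$, the prefix contains (saving mode) or omits (delay mode) at most $\theta''/\theta'$ videos of the class.
\item If $u_k>\theta''$, the prefix is empty (saving mode), or is the whole class and is held by $j$ (delay mode).
\end{itemize}
Let $O_i$ be the union of the prefixes given to anchor $i$. Put $M=\bigcup_{i\in A}O_i$ and $R=\K\setminus M$.

\noindent\textbf{Phase II (Pricing):}
A \emph{filler} for cache $i$ is a set $\Phi\subseteq\K$ with $s(\Phi)\le C_i$. For an anchor we also require $O_i\subseteq\Phi\subseteq M$. Let $\tilde u_k$ be $u_k$ rounded down to a multiple of $\delta G/(NK)$. The \emph{level} of $\Phi$ is $\tilde u(\Phi)$ in saving mode and $\tilde u(\K\setminus\Phi)$ in delay mode. For every attainable level up to $5G$, cache $i$ lists one filler of minimum size. There are $O(NK/\delta)$ levels, and the usual knapsack dynamic program computes the list. If some list is empty, the skeleton is skipped. Otherwise, let $U_i$ be the largest $u(\Phi)$ in the list of cache $i$. Each listed filler gives the option
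\[
(f,c)=\big(C_i-s(\Phi),\;U_i-u(\Phi)\big).
\]

\noindent\textbf{Phase III (Reserve and Merge):}
Theorem~\ref{th:res}, applied to $R$ with parameters $W$ and $\gamma$, returns fillers $\Phi_i$ and disjoint sets $B_i\subseteq R$. In saving mode only, the non-anchors with nonempty fillers are then grouped by the integer $t$ for which
\[
(1+\delta)^{-t-1}\delta^2G<u(\Phi_i)\le(1+\delta)^{-t}\delta^2G .
\]
All caches of a group adopt the same filler, one of minimum size in that group. In both modes, the resulting placement is $X_i=\Phi_i\cup B_i$. It is feasible because $s(\Phi_i)+s(B_i)\le C_i$.

\begin{algorithm}
Round the weights $u_k$ and handle the case $\mathrm{OPT}=0$.\\
\For{each $G$ and, in delay mode, each cache $j$}{
\textbf{Phase I:} Form the anchors and the classes.\\
\For{each skeleton}{
\textbf{Phase II:} List the fillers and options of each cache.\\
\textbf{Phase III:} Solve the reservation problem and form a placement.
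}}
Return the best placement found, measured with the original weights.
\caption{Reservation Caching Algorithm (RCA)}
\label{alg:rca}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\delta\in(0,1/2]$. For every instance of the model of Section~III, Algorithm~\ref{alg:rca}, run with parameter $1/\lceil100/\delta\rceil$, computes
\begin{itemize}
\item[(a)] in delay mode, a placement with $L(X)\le(1+\delta)L^*$ in time $2^{O((\rho/\delta)\log^2(\rho/\delta))}|I|^{O(1)}$;
\item[(b)] in saving mode, a placement with $F(X)\ge(1-\delta)F^*$ in time $2^{O(\delta^{-1}\log^2(1/\delta))}|I|^{O(1)}$.
\end{itemize}
The better of the two placements satisfies
\[
F^*-F(X)=L(X)-L^*\le\delta\min\{F^*,L^*\}.
\]
\end{theorem}

\subsection{Distributed Implementation}

RCA is deterministic, so it can be deployed in the way proposed for CCA in \cite{MKC}. If the SBSs share the input and the tie-breaking rules, each can compute the same placement by itself and store its own part.

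\section{Performance Limits}\label{sec:limits}

\subsection{Comparison with CCA}

Take two caches of capacity $P+1$, and let $0<\eta<1/2$. The library has $P$ videos of size $1$ and popularity $3$, one video of size $\eta$ and popularity $2\eta$, and a last video of size $1$ and popularity $1$. CCA fills each cache in this order and stores a fraction $1-\eta$ of the last video in each. Every video now has more than one copy in aggregate, so its replacement phase does nothing. Its rounding phase removes the last video from both caches, which gives delay $2D$. Omitting the video of size $\eta$ instead gives delay $4\eta D$. The delay ratio of CCA is thus at least $1/(2\eta)$, although $\epsilon=1/(P+1)$ can be arbitrarily small.

\subsection{Limits for All Algorithms}

\begin{theorem}\label{th:lower}
The following hold already for two caches of equal capacity and video-independent delays.
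\begin{itemize}
\item[(a)] Under ETH, $L(X)\le(1+\delta)L^*$ cannot be guaranteed in time $2^{o(\rho/\delta)}|I|^{O(1)}$. This remains true if either $\rho>1$ or $\delta>0$ is fixed.
\item[(b)] Fix $\rho>1$ and $c>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $L(X)\le(1+O(\epsilon^c))L^*$.
\end{itemize}
\end{theorem}

\section{Conclusion}

For a bounded ratio of remote to local delay, the playout delay in collaborative caching has an efficient approximation scheme with exact capacities and arbitrary video sizes. The saving has such a scheme for every ratio. Our results are analytical, and the constants and polynomial factors in RCA are large.

Two questions remain. The first is whether the logarithmic factors in the exponent of Theorem~\ref{th:main}(a) can be removed. The second is what can be guaranteed when popularities differ between SBSs, since our reduction needs a video to have the same value in every cache.

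\begin{thebibliography}{99}
\bibitem{MKC} S.~Mahboob, K.~Kar, and J.~Chakareski, ``Decentralized collaborative video caching in 5G small-cell base station cellular networks,'' arXiv:2109.00369, 2021.
\bibitem{LWY} A.~Leff, J.~L. Wolf, and P.~S. Yu, ``Replication algorithms in a remote caching architecture,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~4, no.~11, 1993.
\bibitem{KPR} M.~R. Korupolu, C.~G. Plaxton, and R.~Rajaraman, ``Placement algorithms for hierarchical cooperative caching,'' \emph{J. Algorithms}, vol.~38, no.~1, 2001.
\bibitem{BRS} I.~Baev, R.~Rajaraman, and C.~Swamy, ``Approximation algorithms for data placement problems,'' \emph{SIAM J. Comput.}, vol.~38, no.~4, 2008.
\bibitem{Ete} S.~R. Etesami, ``An improved $(1+2e)$-approximation algorithm for metric data placement,'' arXiv:2611.13224, 2026.
\bibitem{ABPZ} E.~Angel, E.~Bampis, G.~G. Pollatos, and V.~Zissimopoulos, ``Optimal data placement on networks with constant number of clients,'' arXiv:1004.4420, 2010.
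\bibitem{CK} C.~Chekuri and S.~Khanna, ``A polynomial time approximation scheme for the multiple knapsack problem,'' \emph{SIAM J. Comput.}, vol.~35, no.~3, 2005.
\bibitem{Jan} K.~Jansen, ``Parameterized approximation scheme for the multiple knapsack problem,'' \emph{SIAM J. Comput.}, vol.~39, no.~4, 2009.
\bibitem{FKS} Y.~Fairstein, A.~Kulik, and H.~Shachnai, ``Modular and submodular optimization with multiple knapsack constraints via fractional grouping,'' arXiv:2007.10470, 2020.
\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be solved within $1+\epsilon$ in linear time,'' \emph{Combinatorica}, vol.~1, no.~4, 1981.
\bibitem{ST} D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Program.}, vol.~62, 1993.
\bibitem{Zin} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
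\bibitem{JLL} K.~Jansen, F.~Land, and K.~Land, ``Bounding the running time of algorithms for scheduling and packing problems,'' \emph{SIAM J. Discrete Math.}, vol.~30, no.~1, 2016.
\end{thebibliography}

\appendix

\section*{Proof of Proposition~\ref{pr:small}}

We need the following form of the rounding of \cite{ST}, which is used again for Theorem~\ref{th:res}.

\begin{lemma}\label{le:round}
Let items $k$ have sizes $s_k>0$ and weights $u_k,v_k\ge0$. Let $y_{kb}\in[0,1]$ be given for finitely many indices $b$, and put $y_k=\sum_by_{kb}$. In polynomial time one can find sets $I_b\subseteq\{k:y_{kb}>0\}$, with each $k$ in at most $\lceil y_k\rceil$ of them, such that
\[
\sum_bu(I_b)+v\Big(\bigcup_bI_b\Big)\ge\sum_k\big(u_ky_k+v_k\min\{1,y_k\}\big).
\]
Moreover, the set $I_b^-$ obtained by deleting a largest item of $I_b$, if there is one, satisfies
\begin{equation}\label{eq:dom}
|\{k\in I_b^-:s_k\ge z\}|\le\sum_{k:s_k\ge z}y_{kb}\quad\text{for all }z>0,
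\qquad s(I_b^-)\le\sum_ks_ky_{kb}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Ignore the items with $y_k=0$. Join a source to item $k$ by an arc of capacity $1$ and profit $v_k$, and by an arc of capacity $\lceil y_k\rceil-1$ and profit $0$. For each $b$, make a path to the sink with one node per distinct size, in decreasing order. The arc leaving the node of size $z$ has capacity $\lceil\sum_{k:s_k\ge z}y_{kb}\rceil$. If $y_{kb}>0$, join $k$ to the node of size $s_k$ on this path by an arc of capacity $1$ and profit $u_k$.

The numbers $y_{kb}$ define a flow with the stated profit. An integral flow of maximum profit gives the sets $I_b$. Deleting a largest item lowers every positive count $|\{k\in I_b:s_k\ge z\}|$ by one, which proves the first inequality in (\ref{eq:dom}). Integrating it over $z$ gives the second.
\end{IEEEproof}

Use linear programming to maximize $\sum_k(u_ky_k+v_k\min\{1,y_k\})$ over $y_{ki}\in[0,1]$, subject to $\sum_ks_ky_{ki}\le(1-\epsilon)C_i$ for each cache $i$. Scaling an optimal placement by $1-\epsilon$ shows that the maximum is at least $(1-\epsilon)F^*$. Lemma~\ref{le:round} gives sets $I_i$ with at least this saving, and $s(I_i)\le(1-\epsilon)C_i+\max_ks_k\le C_i$. \hfill$\blacksquare$

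\section*{Proof of Theorem~\ref{th:res}}

Scale values and prices so that $W=1$. It suffices to obtain error $20\gamma$ when $1/\gamma\ge4$ is an integer. Fix a \emph{reference solution} with revenue at most $1$ and net value $Z_W$. Since $Z_W\ge0$, its total price is at most $1$. We may therefore delete all items of value above $1$ and all options of price above $1$.

Let $n$ be the number of remaining items; the case $n=0$ is trivial. Put $\eta=\gamma/(N+n)$. Round each positive value down to a power of $1+\gamma$, and then down to a multiple of $\eta$. Round each price up to a multiple of $\eta$. The reference solution loses at most $2\gamma$, and no solution gains. Each price is still at most $1$, and the total reference price is at most $1+\gamma$.

Steps 1 and 2 treat a bounded set of bins. Steps 3 and 4 treat the other bins.

\medskip\noindent\textbf{Step 1: Choosing the special bins.}
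For each $\ell\in\{0,\gamma^5,2\gamma^5,\dots,1\}$, let $f_i(\ell)$ be the largest space that bin $i$ offers at price at most $\ell$. Let $Q_\ell$ consist of the $\min\{N,\gamma^{-5}\}$ bins with the largest $f_i(\ell)$. The set $Q=\bigcup_\ell Q_\ell$ has at most $2\gamma^{-10}$ bins.

Suppose that a bin $i\notin Q$ has $p(B_i)>\gamma^4$ in the reference solution. Let $\ell$ be its price rounded up to a multiple of $\gamma^5$. Since $i\notin Q_\ell$, we have $|Q_\ell|=\gamma^{-5}$, so some $i'\in Q_\ell$ has $p(B_{i'})\le\gamma^5$. Also $f_{i'}(\ell)\ge f_i(\ell)\ge s(B_i)$. Discard $B_{i'}$, buy space $f_{i'}(\ell)$ in bin $i'$, and move $B_i$ there. Give bin $i$ an option of price zero.

This move lowers the revenue by at most $\gamma^5$ and raises the total price by at most $\gamma^5$. At most $\gamma^{-4}$ moves occur. At a loss of $2\gamma$, we thus have $p(B_i)\le\gamma^4$ for all $i\notin Q$, revenue at most $1$, and total price at most $2$.

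\medskip\noindent\textbf{Step 2: Packing valuable items into the special bins.}
Call an item \emph{valuable} if $p_k>\gamma^{11}$, and \emph{cheap} otherwise. The valuable items have $O(\gamma^{-1}\log(1/\gamma))$ distinct values. By exchanging items of equal value, we may assume that the reference solution uses the smallest items of each such value. It uses at most $\gamma^{-11}$ of them. Its set $H$ of valuable items is therefore one of $2^{O(\gamma^{-1}\log^2(1/\gamma))}$ candidates with $p(H)\le1$, and we try them all.

Let $J=\lceil11\log_2(1/\gamma)\rceil$. For $0\le t<J$, let $H_t$ consist of the items of $H$ with value in $(2^{-t-1},2^{-t}]$, ordered by nonincreasing size. Put $g_t=\lceil\gamma2^t/J\rceil$. Discard the first $g_t-1$ items of $H_t$, or all of them if there are fewer. Cut the rest into consecutive \emph{groups} of $g_t$ items, the last possibly shorter. Round each size up to the largest size in its group. The discarded value is at most $\sum_t(g_t-1)2^{-t}\le\gamma$. The number of groups is at most
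\[
\sum_t\Big(\frac{2^{t+1}p(H_t)}{\gamma2^t/J}+1\Big)\le\frac{2J}{\gamma}+J .
\]

In the reference solution, move the item of rank $r\ge g_t$ in $H_t$ to the place of the item of rank $r-g_t+1$. It fits there with its rounded size. Then permute the items within each group so that those in bins of $Q$ form a prefix of the group. Each place now holds nothing or an item from the same $H_t$ as before. Hence $p(B_i)\le2\gamma^4$ for $i\notin Q$.

We run a dynamic program over the bins of $Q$. A state records the number of items used from each group and the total price, which is at most $2$. A transition chooses an option for the next bin and a vector of group counts that fits into its space. For each state we keep a packing that maximizes the total unused space $\Lambda$, using a prefix of each group. Since $|H|\le\gamma^{-11}$, there are $2^{O(\gamma^{-1}\log^2(1/\gamma))}$ count vectors, so this meets the time bound.

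We carry out Steps 3 and 4 for every final state and return the best result. For the analysis, consider the state of the reference solution. The stored packing has the same valuable items and total price as the reference solution has in $Q$. Its unused space $\Lambda$ is at least the total size of the cheap reference items in $Q$.

\medskip\noindent\textbf{Step 3: A fractional solution for the remainder.}
Let $R'$ consist of the cheap items and the grouped items not packed in $Q$. A \emph{plan} $P$ consists of
\begin{itemize}
\item an option for every bin $i\notin Q$, with total price $c(P)\le2$;
\item a set $B_i\subseteq R'$ for every $i\notin Q$, with $s(B_i)\le f_i$ and $p(B_i)\le2\gamma^4$;
\item a set $B_0$ of cheap items with $s(B_0)\le\Lambda$.
\end{itemize}
The sets of a plan may overlap. Let $n_k(P)$ be the number of its sets that contain $k$. The remainder of the reference solution is a plan $P^*$ with disjoint sets. Let $Z'\le1$ be its net value.

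For $\alpha$ in the box $\prod_{k\in R'}[0,p_k]$, define
\[
\Psi(P,\alpha)=\sum_{k\in R'}\big[p_k+\alpha_k(n_k(P)-1)\big]-c(P).
\]
Then $\Psi(P^*,\alpha)\ge Z'$ throughout the box. Put $\xi=\eta/(nN^2)$, $T=\lceil n/(\gamma\xi)\rceil$ and $\alpha^1=0$. For $t=1,\dots,T$, let $P_t$ maximize $\Psi(\cdot,\alpha^t)$, and set $h^t_k=n_k(P_t)-1$. Let $\alpha^{t+1}$ be the projection of $\alpha^t-\xi h^t$ onto the box.

Each $P_t$ can be found exactly in time polynomial in $|I|$ and $1/\gamma$. Indeed, all $\alpha^t_k$ and $p_k$ are multiples of $\xi$ in $[0,1]$. A knapsack dynamic program finds a set $B$ of minimum size for each pair $(\alpha^t(B),p(B))$. This gives the best set for every option, and the same program on the cheap items gives $B_0$. A second dynamic program, over the total price, selects the options.

Projection onto the box does not increase the distance to a point $\alpha$ of the box. Hence
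\[
\|\alpha^{t+1}-\alpha\|^2\le\|\alpha^t-\alpha\|^2-2\xi\langle h^t,\alpha^t-\alpha\rangle+\xi^2nN^2 .
\]
Summing over $t$ gives
\[
\frac1T\sum_t\big[\Psi(P_t,\alpha^t)-\Psi(P_t,\alpha)\big]\le\frac{n}{2\xi T}+\frac{\xi nN^2}{2}\le\gamma .
\]
Let $\bar n_k$ and $\bar c\le2$ be the averages of $n_k(P_t)$ and $c(P_t)$. Take $\alpha_k=p_k$ if $\bar n_k<1$, and $\alpha_k=0$ otherwise. Since $\Psi(P_t,\alpha^t)\ge Z'$, we obtain
\begin{equation}\label{eq:frac}
\sum_kp_k\min\{1,\bar n_k\}\ge Z'+\bar c-\gamma .
\end{equation}
Give every set of every plan $P_t$ weight $1/T$. Delete surplus occurrences of items so that item $k$ has total weight exactly $\min\{1,\bar n_k\}$.

\medskip\noindent\textbf{Step 4: Rounding.}
Let $m=\gamma^{-3}$. Sort the pairs $(i,t)$ with $i\notin Q$ by nonincreasing space of bin $i$ in $P_t$. Cut this list into \emph{blocks} $b=1,2,\dots$ of $mT$ pairs, the last possibly shorter. The list has $(N-|Q|)T$ entries, so every block has an integer weight $m_b\le m$, with equality except possibly for the last. Let $\phi_b$ be the smallest space in block $b$.

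\emph{Assigning bins to blocks.} The pairs define a fractional assignment of the bins outside $Q$ to the blocks, in which block $b$ receives weight $m_b$. Charge bin $i$ in block $b$ its lowest price for space at least $\phi_b$. The fractional assignment costs at most $\bar c$. The transportation polytope is integral, so we can assign exactly $m_b$ bins to each block $b$, each with space at least $\phi_b$, at total price at most $\bar c$.

\emph{Assigning items to blocks.} Discard the sets of block $1$, which loses weighted value at most $2\gamma^4m=2\gamma$. For $b\ge2$, let $y_{kb}$ be the total weight of the sets of block $b$ that contain $k$. Define $y_{k0}$ in the same way from the sets $B_0$. Apply Lemma~\ref{le:round} with $u=p$ and $v=0$. Since $y_k\le1$, the resulting sets $I_0,I_2,I_3,\dots$ are disjoint. By (\ref{eq:frac}), their total value is at least $Z'+\bar c-3\gamma$.

\emph{Packing $I_0$.} By (\ref{eq:dom}), $s(I_0^-)\le\Lambda$. Lay these items along a line, and cut the line into intervals whose lengths are the unused spaces of the bins in $Q$. Discard the items that are cut, and pack the others into the corresponding bins. We lose at most $|Q|+1$ cheap items of $I_0$, of total value at most $3\gamma$.

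\emph{Packing $I_b$ for $b\ge2$.} Every set of block $b$ has size at most $\phi=\phi_{b-1}$. We claim that $I_b$ can be packed into at most $(1+3\gamma)m$ bins of capacity $\phi$. We may assume that $I_b$ is nonempty, so that $\phi>0$.

Call an item \emph{large} if its size exceeds $\gamma\phi$. Each set of the block contains at most $1/\gamma$ large items. By (\ref{eq:dom}), $I_b^-$ therefore has at most $\gamma^{-4}$ large items. Sort them by nonincreasing size, and cut them into batches of $\gamma^{-2}$ items, the last possibly shorter. Let $z_r$ be the smallest size in the $r$th full batch. Consider variables $x_B\ge0$, one for each set of the block, and the constraints
\[
\sum_Bx_B\,|\{k\in B:s_k\ge z_r\}|\ge r\gamma^{-2}\qquad\text{for each full batch }r .
\]
By (\ref{eq:dom}), the weights $x_B=1/T$ satisfy them. A basic solution minimizing $\sum_Bx_B$ thus has sum at most $m$ and at most $\gamma^{-2}$ nonzero entries. Take $\lceil x_B\rceil$ copies of each set $B$, and regard their items as empty places. This gives at most $m+\gamma^{-2}$ bins, which contain at least $r\gamma^{-2}$ places of size at least $z_r$ for every $r$.

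For $r=1,2,\dots$, put batch $r+1$ into free places of size at least $z_r$. This is possible because at most $(r-1)\gamma^{-2}$ places are already occupied. Give a separate bin to each item of the first batch and to the item of $I_b\setminus I_b^-$. So far we have used at most $m+2\gamma^{-2}+1\le(1+3\gamma)m$ bins.

Add the remaining items by first fit. If this opens a new bin, then all bins except the last are more than $(1-\gamma)\phi$ full. Since $s(I_b)\le(m+1)\phi$ by (\ref{eq:dom}), the number of bins is then at most $(m+1)/(1-\gamma)+1\le(1+3\gamma)m$. This proves the claim.

Keep the $m$ most valuable of these bins, and put their contents into the $m$ actual bins assigned to block $b-1$. This retains a fraction at least $1-3\gamma$ of $p(I_b)$.

\emph{Total loss.} Since $Z'+\bar c\le3$, Step 4 adds net value at least
\[
(1-3\gamma)(Z'+\bar c-3\gamma)-3\gamma-\bar c\ \ge\ Z'-15\gamma
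\]
to the packing of Step 2. The initial rounding and Steps 1 and 2 lost at most $5\gamma$. Steps 3 and 4 take time polynomial in $|I|$ and $1/\gamma$ for each choice of $H$ and each state. The theorem follows. \hfill$\blacksquare$

\section*{Proof of Theorem~\ref{th:main}}

In this proof $\delta$ denotes the parameter of RCA. We use the rounded weights until the final estimate. Fix an optimal placement $X^*$ and a value $G$ satisfying (\ref{eq:G}). In delay mode, (\ref{eq:L}) allows us to fix a cache $j$ with
\begin{equation}\label{eq:j}
u(\K\setminus X_j^*)\le G/N .
\end{equation}
Note that $j\in A$. We first give the anchors a prefix structure. We then show that this structure is one of the skeletons, and finally compare the output with it.

\begin{lemma}\label{le:prefix}
There is a placement $X'$ such that
\begin{itemize}
\item[(i)] $F(X')\ge F^*-5\delta G$;
\item[(ii)] if an anchor holds a video that has at least two copies in $X'$, then the video belongs to a class, and this anchor holds all earlier videos of the class;
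\item[(iii)] in delay mode, $u(\K\setminus X'_j)\le2G/N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We modify the anchors of $X^*$, separately for the three kinds of videos.

\emph{Heavy classes.} Suppose that an anchor holds a video $k'$ that has another copy, but lacks an earlier video $k$ of the same class. Replace $k'$ by $k$ in this anchor. Its load does not increase, its $u$-weight is unchanged, and no video loses its last copy. The sum of the ranks of the stored copies decreases, so the process ends. Then (ii) holds for the heavy classes.

\emph{Unclassified videos.} These exist only in saving mode. Each one that is cached contributes more than $\theta$ to $F^*\le G$, so at most $\delta^{-3}$ of them are cached. While an anchor holds such a video and another copy exists, delete the anchor's copy. The total loss is at most $|A|\delta^{-3}\theta'\le\delta G$.

\emph{The light class.} Introduce variables $x_{ik}\in[0,1]$ for $i\in A$ and light $k$. Let $e_k$ be the number of copies of $k$ outside $A$, and put $n_k=e_k+\sum_{i\in A}x_{ik}$. Impose the following constraints.
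\begin{itemize}
\item For each anchor $i$, $\sum_ks_kx_{ik}$ equals the size of the light videos in $X_i^*$.
\item For each anchor $i$, $\sum_ku_kx_{ik}$ is at least the $u$-weight of the light videos in $X_i^*$.
\item $n_k\ge1$ for every light video cached in $X^*$.
\end{itemize}
This polytope contains the point given by $X^*$. Choose a vertex that minimizes $\sum_{i,k}r_ks_kx_{ik}$, where $r_k$ is the rank of $k$ in the light class.

If $x_{ik'}>0$ and $n_{k'}>1$, then $x_{ik}=1$ for every earlier $k$. Otherwise we could move a little space in anchor $i$ from $k'$ to $k$. This would preserve the constraints, because $u_k/s_k\ge u_{k'}/s_{k'}$, and would lower the objective.

Let $q$ be the number of fractional variables. At a vertex, they are determined by $q$ linearly independent tight constraints of the three listed kinds. At most $2|A|$ are of the first two kinds. A tight constraint $n_k=1$ that contains a fractional variable contains at least two, and these constraints have disjoint sets of variables. Hence $q\le2|A|+q/2$, that is, $q\le4|A|$.

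Round all variables down. Property (ii) follows from the implication above. A cached video with no fractional variable keeps a copy, so the saving falls by at most $4|A|\theta\le4\delta G$. This proves (i). In delay mode, cache $j$ loses $u$-weight at most $4|A|\theta'\le4\delta G/N$. Together with (\ref{eq:j}), this gives (iii).
\end{IEEEproof}

\medskip\noindent\textbf{The skeleton of $X'$.}
In each class, take the last video that is held by an anchor and has at least two copies. Choose the prefix that ends at this video, and give it to that anchor. If there is no such video, choose the empty prefix. By (ii), we have $O_i\subseteq X'_i$, and
\begin{equation}\label{eq:unique}
\text{a video of $R$ that is held by an anchor has exactly one copy in $X'$.}
\end{equation}

In saving mode, $F(X')\le G$ and all of $M$ is cached. Hence $u(M)\le G=\theta''$, and both rules of Phase I hold. Moreover, the videos of $R$ cached in $X'$ have total $p$-weight at most $G=W$.

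In delay mode, (i) gives $L(X')\le L^*+5\delta G\le2G$. By (\ref{eq:unique}), every video of $R$ is either missing from cache $j$ or has exactly one copy. A video $k$ with exactly one copy contributes $(N-1)u_k$ to $L(X')$. With (iii) and (\ref{eq:pu}), we obtain the key estimate
\begin{equation}\label{eq:R}
u(R)\le\frac{2G}{N}+\frac{2G}{N-1}\le\frac{6G}{N}=\theta'',\qquad p(R)\le6\rho G=W .
\end{equation}
Thus each heavy class has at most $\theta''/\theta'$ videos in $R$. A class with $u_k>\theta''$ lies entirely in $M$ by (\ref{eq:R}), and entirely in $X'_j$ by (iii), so we may give it to anchor $j$. In both modes, then, RCA tries this skeleton.

\medskip\noindent\textbf{The reservation problem.}
For each video of $R$ cached in $X'$, select one cache that holds it. Let $B'_i$ be the set of videos for which cache $i$ is selected, and put $\Phi'_i=X'_i\setminus B'_i$. By (\ref{eq:unique}), $\Phi'_i$ is a filler for cache $i$. We have $\sum_ip(B'_i)\le W$ and
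\[
F(X')=v(M)+\sum_iu(\Phi'_i)+\sum_ip(B'_i).
\]
The level of $\Phi'_i$ is at most $G$ in saving mode, and at most $L(X')+u(R)\le5G$ in delay mode. The list of cache $i$ therefore contains a filler of the same level and no larger size. Its $u$-weight is at least $u(\Phi'_i)-\delta G/N$. These fillers and the sets $B'_i$ form a reservation solution of revenue at most $W$.

The net value of a reservation solution is $\sum_iu(\Phi_i)+\sum_ip(B_i)$ minus the constant $\sum_iU_i$. Since $\gamma W\le6\delta G$, the solution returned by Theorem~\ref{th:res} satisfies
\begin{equation}\label{eq:sur}
v(M)+\sum_iu(\Phi_i)+\sum_ip(B_i)\ge F(X')-7\delta G\ge F^*-12\delta G .
\end{equation}

\medskip\noindent\textbf{Merging.}
The fillers of the anchors cover $M$ and are disjoint from $R$. The sets $B_i$ are disjoint subsets of $R$. Hence $X_i=\Phi_i\cup B_i$ satisfies
\begin{equation}\label{eq:merge}
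F(X)\ge v(M)+\sum_iu(\Phi_i)+\sum_ip(B_i)-\sum_{i\notin A}u(\Phi_i\cap B_i).
\end{equation}

In delay mode, the last sum is empty if $N\le1/\delta$. Otherwise it is at most $u(R)\le6G/N\le6\delta G$.

In saving mode, non-anchors exist only if $|A|=\delta^{-2}$. The filler of a non-anchor fits into every anchor, so $u(\Phi_i)\le F^*/|A|\le\delta^2G$ for $i\notin A$. All group indices in Phase III therefore satisfy $t\ge0$. The fillers alone form a placement, so $\sum_iu(\Phi_i)\le G$. Adopting one filler per group lowers this sum by at most $\delta G$. Inequality (\ref{eq:merge}) also holds for the new fillers. As the sets $B_i$ are disjoint, its last sum is at most
\[
u\Big(\bigcup_{i\notin A}\Phi_i\Big)\le\delta^2G\sum_{t\ge0}(1+\delta)^{-t}\le2\delta G .
\]

In both modes, (\ref{eq:G}), (\ref{eq:sur}) and (\ref{eq:merge}) give
\[
L(X)-L^*=F^*-F(X)\le18\delta G\le36\delta\,\mathrm{OPT}.
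\]
Rounding the weights multiplied $F$ and $L$ by factors in $[1,1+\delta]$. For the original weights we thus have $L(X)\le(1+\delta)(1+36\delta)L^*$ in delay mode, and $F(X)\ge(1-36\delta)F^*/(1+\delta)$ in saving mode. The choice of parameter in the theorem gives the ratios in (a) and (b). The last assertion of the theorem follows because $F+L$ is constant.

\medskip\noindent\textbf{Running time.}
Put $\kappa=\theta''/\theta'$, which is $\delta^{-6}$ in saving mode and $6\rho\delta^{-3}$ in delay mode. There are $O(\delta^{-1}\log\kappa)$ heavy classes with $u_k\le\theta''$. The number of skeletons is therefore at most
\[
(K+1)|A|\cdot\big((\kappa+1)|A|\big)^{O(\delta^{-1}\log\kappa)}=K\cdot2^{O(\delta^{-1}\log^2\kappa)} .
\]
There are polynomially many choices of $G$ and $j$. Each skeleton needs work polynomial in $|I|$ and $1/\delta$, and one call to Theorem~\ref{th:res} with $\gamma=\delta$ or $\gamma=\delta/\rho$. This gives the stated bounds. \hfill$\blacksquare$

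\section*{Proof of Theorem~\ref{th:lower}}

We adapt the standard two-knapsack reduction \cite{CK,JLL}. Partition asks whether positive integers $a_1,\dots,a_n$ with sum $2t$ have a subset with sum $t$. It is NP-hard. Under ETH, Subset Sum on $n$ numbers cannot be decided in time $2^{o(n)}|I|^{O(1)}$ \cite{JLL}. The same holds for Partition, since the usual reduction from Subset Sum adds only two numbers.

Put $a_{n+1}=\dots=a_{2n}=0$ and $Z=2t$. Create $2n$ videos of popularity $1$ and sizes $Z+a_k$. Take two caches of capacity $nZ+t$, with $d=1$ and $D=\rho$. Each cache holds at most $n$ videos.

If a subset with sum $t$ exists, pad it with zeros to $n$ elements. Store these videos in one cache and the others in the second cache. The delay is $2n$. Conversely, a placement that caches all videos splits them into two sets of $n$ videos. Each has $a$-sum at most $t$, so a partition exists. If there is no partition, (\ref{eq:L}) therefore gives delay at least $2n+2(\rho-1)$ for every placement.

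A $(1+\delta)$-approximation with $\delta<(\rho-1)/n$ thus decides Partition. For fixed $\rho$, take $\delta=(\rho-1)/(2n)$. For fixed $\delta$, take $\rho=1+\lceil2n\delta\rceil$. In either case $\rho/\delta=O(n)$, which proves (a).

For (b), add $P=n^{\lceil2/c\rceil}$ videos of size $Z$ and popularity $2n+2(\rho-1)$, and enlarge each cache by $PZ$. A placement in which some cache lacks an added video has delay at least $2n+2(\rho-1)$. All other placements correspond to placements of the previous instance, so the gap is unchanged. Now $\epsilon\le2/P$, and hence $\epsilon^c=O(n^{-2})$. For large $n$, a ratio of $1+O(\epsilon^c)$ is below $1+(\rho-1)/n$, and it would decide Partition in polynomial time. \hfill$\blacksquare$

\end{document}
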